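# A direct proof of the smaller compact formulation for lot-sizing with constant batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephan [4] gave a linear program of size $\mathcal O(n^2\min\{n,C\})$ for lot-sizing over $n$ periods with batches of size $C$. We give a self-contained proof, by weak duality, that this program is exact when the costs are nonnegative. The multipliers come from a one-line recurrence. The proof needs neither the cubic formulation of Pochet and Wolsey, nor total unimodularity, nor the disaggregation step of the original proof. An example with three periods shows that this step fails as stated.

**Keywords:** compact formulation, lot-sizing, constant batch size, duality

&nbsp;

An instance of *lot-sizing with constant batches* consists of a batch size $C\in\mathbb N$ and periods $t=1,\dots,n$. Period $t$ has a positive integer demand $d_t$ and costs $h_t$ per unit stored, $p_t$ per unit produced, and $f_t$ per batch. Put

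$$D_t:=\sum_{i=1}^t d_i,\qquad D:=D_n,\qquad d_{\alpha\beta}:=D_\beta-D_{\alpha-1},\qquad e_t:=p_t+\sum_{i=t}^n h_i .$$

Let $x_t$ be the quantity and $y_t$ the number of batches produced in period $t$. After eliminating the stock $s_t=\sum_{i\le t}x_i-D_t$ and dropping a constant from the objective, the problem is

$$
\begin{aligned}
\text{(LCB)}\qquad \min\ &\sum_{t=1}^n(e_tx_t+f_ty_t)\\
\text{s.t. }\ &\sum_{i=1}^n x_i=D,\\
&\sum_{i=1}^t x_i\ge D_t,\quad 0\le x_t\le Cy_t,\quad y_t\in\mathbb Z_+,\qquad t=1,\dots,n.
\end{aligned}
$$

We assume $e_t,f_t\ge0$, which holds whenever the given costs are nonnegative. Signs are left implicit in [4], but some condition is needed: the program (LP′) below is unbounded if $Ce_1+f_1<0$. Section 1 shows how one extra equation accommodates arbitrary $e_t$.

Pochet and Wolsey [3] formulated (LCB) as a linear program of size $\mathcal O(n^3)$. It has a totally unimodular system for each possible *regeneration interval* $[\alpha,\beta]$, that is, each stretch between two consecutive zeros $s_{\alpha-1}=s_\beta=0$ of the stock. A unit flow $z$ from node $0$ to node $n$ selects the intervals.

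Stephan [4] merged the systems that have the same first period $\alpha$ and the same remainder $r=d_{\alpha\beta}\bmod C$. For $0\le r<C$, write $T^{\alpha r}:=\{\beta\ge\alpha : d_{\alpha\beta}\equiv r \pmod C\}$. Let $M:=\{(\alpha,r):T^{\alpha r}\ne\emptyset\}$ and $\gamma(\alpha,r):=\max T^{\alpha r}$. His program is

$$\text{(LP′)}\qquad \min\sum_{(\alpha,r)\in M}K^{\alpha r},\qquad\text{where}\quad K^{\alpha r}:=\sum_{i=\alpha}^{\gamma(\alpha,r)}\big[(Ce_i+f_i)y_i^{\alpha r}+(re_i+f_i)\epsilon_i^{\alpha r}\big].$$

All variables are nonnegative. For $(\alpha,r)\in M$ and $\alpha\le t\le\gamma(\alpha,r)$ they satisfy

$$\sum_{i=\alpha}^t y_i^{\alpha r}\ \ge\sum_{\beta\in T^{\alpha r}}\left\lceil\frac{d_{\alpha,\min\{t,\beta\}}-r}{C}\right\rceil z_{\alpha-1,\beta},\tag{1}$$

$$\sum_{i=\alpha}^t (y_i^{\alpha r}+\epsilon_i^{\alpha r})\ \ge\sum_{\beta\in T^{\alpha r}}\left\lceil\frac{d_{\alpha,\min\{t,\beta\}}}{C}\right\rceil z_{\alpha-1,\beta},\tag{2}$$

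and $z=(z_{ij})_{0\le i<j\le n}$ satisfies

$$\sum_{j>0}z_{0j}=1,\qquad \sum_{i<t}z_{it}=\sum_{j>t}z_{tj}\quad(0<t<n).\tag{3}$$

The objective of (LP′) equals that of (LCB) under the map

$$x_i=\sum (Cy_i^{\alpha r}+r\epsilon_i^{\alpha r}),\qquad y_i=\sum(y_i^{\alpha r}+\epsilon_i^{\alpha r}),\tag{4}$$

where both sums range over the $(\alpha,r)\in M$ with $\alpha\le i\le\gamma(\alpha,r)$.

The only earlier argument we know for the exactness of (LP′) is the one in [4]. It takes the exactness of the cubic program as given and splits an optimal solution of (LP′) among the intervals while keeping $z$ fixed. Such a splitting need not exist (see Section 1). We compare (LP′) with (LCB) directly, which removes both of these stages.

The first step below is the classical regeneration argument [1, 3]. The idea of proving a lot-sizing formulation exact through an explicit dual solution is known from the uncapacitated case; see Krarup and Bilde [2] and van Hoesel, Wagelmans and Kolen [5]. Our recurrence resembles the dynamic program of [3] for a fixed remainder, with the prices of partial batches lowered. Inequality (6), which permits the lowering, is the ingredient we have not seen elsewhere.

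**Theorem 1** (stated in [4]). *Let $e_t,f_t\ge0$ for all $t$. Then (LP′) solves (LCB): the two optimal values agree, and (LP′) has an integral optimal solution that (4) maps to an optimal solution of (LCB).*

*Proof.* Let OPT be the optimal value of (LCB).

**A solution of value OPT.** Take an optimal $(x,y)$ such that $x$ is a vertex of the polytope obtained by fixing $y$. In each of its regeneration intervals $[\alpha,\beta]$, at most one $x_i$ is not a multiple of $C$. Otherwise a small amount could be shifted in either direction between two such periods. If there is such an $x_i$, its remainder is $r=d_{\alpha\beta}\bmod C$.

For each of these intervals, set $z_{\alpha-1,\beta}=1$ and

$$y_i^{\alpha r}=\lfloor x_i/C\rfloor,\qquad \epsilon_i^{\alpha r}=\lceil x_i/C\rceil-\lfloor x_i/C\rfloor\qquad(\alpha\le i\le\beta).$$

Set all other variables to zero. The integers $Y=\sum_{i=\alpha}^t y_i^{\alpha r}$ and $E=\sum_{i=\alpha}^t\epsilon_i^{\alpha r}$ satisfy $E\le1$ and $CY+rE\ge d_{\alpha,\min\{t,\beta\}}$, which gives (1) and (2). The intervals form a path, so (3) holds. The image under (4) is $(x,\lceil x/C\rceil)$, an optimal solution of (LCB).

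It remains to show that every feasible solution of (LP′) costs at least OPT.

**A potential.** Call period $i$ *available* at the integer $a$ if $D_{i-1}\le a$, that is, if it can supply unit $a+1$ on time. For $0\le a<D$ and $0\le\ell\le C$, let

$$g_a(\ell):=\min\{f_i+e_i\ell : i\text{ is available at }a\}.$$

This quantity is nonnegative, nonincreasing in $a$, and nondecreasing in $\ell$. Define

$$H(a):=0\quad(a\ge D),\qquad H(a):=\min_{\ell=1,\dots,C}\big(g_a(\ell)+H(a+\ell)\big)\quad(0\le a<D).$$

Then

$$H(a)-H(a+\ell)\le g_a(\ell)\qquad(0\le a<D,\ \ \ell=0,\dots,C).\tag{5}$$

Unroll the recursion from $0$ and cut the last batch off at $D$. Every batch that starts below $D_t$ comes from a period $i\le t$, so these batches form a feasible plan. Hence $H(0)\ge\mathrm{OPT}$.

We need the following strengthening of (5).

*Claim. For integers $0\le a\le b<D$ with $a\equiv b\pmod C$, and $r=0,\dots,C$,*

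$$H(a)-H(a+r)\le g_a(C)-\big(g_b(C)-g_b(r)\big).\tag{6}$$

Fix $b$, write $g=g_b$, and use downward induction on $u=a+r$. If $a=b$ or $r=C$, then (6) is (5). Otherwise $u<a+C\le b$, and

$$H(u)=f+e\ell+H(u+\ell)$$

for some $1\le\ell\le C$ and the costs $f,e$ of some period available at $u$. That period is also available at $a+C$ and at $b$. Let $f',e'$ be the costs of a period attaining $g(r)$, so that

$$g(k)\le g(r)+e'(k-r)\qquad(0\le k\le C).\tag{7}$$

If $r+\ell\le C$, then $g(r+\ell)\le f+f'+\min\{e,e'\}(r+\ell)\le g(r)+f+e\ell$. So (6) follows from the induction hypothesis for $(a,r+\ell)$.

Otherwise $u+\ell=a+C+k$, where $k:=r+\ell-C$ satisfies $0<k\le r$. Since $H(a)-H(a+C)\le g_a(C)$, it suffices to show that $H(a+C)-H(u)\le g(r)-g(C)$.

- If $e\ge e'$, use the bound $H(a+C)\le f+ek+H(u+\ell)$ from (5). With (7) it gives
$$H(a+C)-H(u)\le-e(C-r)\le-e'(C-r)\le g(r)-g(C).$$
- If $e<e'$, use the induction hypothesis for $(a+C,k)$ and the bound $g_{a+C}(C)\le f+eC$. With (7) they give
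$$H(a+C)-H(u)\le e(r-k)+g(k)-g(C)\le g(r)-g(C).$$

This proves the claim.

**The multipliers.** Fix $(\alpha,r)\in M$ and consider the nondecreasing sequence

$$a_{2k}:=D_{\alpha-1}+kC,\qquad a_{2k+1}:=a_{2k}+r\qquad(k\ge0).$$

For $\beta\in T^{\alpha r}$, let $m(\beta)$ be the least $j$ with $a_j=D_\beta$, and let $m:=m(\gamma(\alpha,r))$. Put

$$
\begin{aligned}
c_j&:=g_{a_j}(C)&&\text{for }j<m,\\
\delta_j&:=\max\{c_k-g_{a_k}(r): j\le k<m,\ k\text{ even}\}&&\text{for even }j<m,
\end{aligned}
$$

and let all other $c_j$ and $\delta_j$ be zero. Then $c_{j+1}\le c_j$ and $0\le\delta_{j+2}\le\delta_j\le c_j$. For $j<m$ we have

$$H(a_j)-H(a_{j+1})\le c_j-\delta_j,\qquad H(a_j)-H(a_{j+2})\le c_j.\tag{8}$$

For even $j$, the first inequality is (6). The remaining cases follow from (5). Now define

$$w_0:=c_0-\delta_0,\qquad w_{j+1}:=\min\{c_{j+1}-\delta_{j+1},\ c_j-w_j\}.$$

By induction, $0\le w_j\le c_j-\delta_j$. In particular, $w_j=0$ for $j\ge m$. Moreover, $w_j\ge\delta_{j+1}$. This is trivial for even $j$, and for odd $j$ we have $w_j\ge\min\{c_j,\delta_{j-1}\}\ge\delta_{j+1}$. Adding $w_j$ to both sides of the recurrence therefore gives

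$$c_{j+1}\le w_j+w_{j+1}\le c_j,\qquad\text{and hence}\qquad w_{j+2}\le w_j.\tag{9}$$

The partial sums $W_j:=\sum_{k<j}w_k$ satisfy $W_0=0$, $W_1=c_0-\delta_0$, and

$$W_{j+1}=\min\{W_j+c_j-\delta_j,\ W_{j-1}+c_{j-1}\}\qquad(j\ge1).$$

By (8) and induction,

$$W_j\ge H(a_0)-H(a_j)\qquad(0\le j\le m).\tag{10}$$

**Summation.** Take any feasible solution of (LP′). For $j<m$, let $t$ be the last period available at $a_j$, so that $a_j<D_t$ and $\alpha\le t\le\gamma(\alpha,r)$. Let *row $j$* be inequality (1) for this $t$ if $j$ is odd, and inequality (2) for this $t$ if $j$ is even. Multiply row $j$ by $w_j-w_{j+2}\ge0$ and add over $j<m$. The coefficients telescope as follows, and a variable that occurs in no row has coefficient zero.

- The variable $y_i^{\alpha r}$ occurs in all rows from the first $j$ such that $i$ is available at $a_j$. Its coefficient is $w_j+w_{j+1}\le c_j\le Ce_i+f_i$, by (9).
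- The variable $\epsilon_i^{\alpha r}$ occurs in all even rows from the first even $j$ such that $i$ is available at $a_j$. Its coefficient is $w_j\le c_j-\delta_j\le g_{a_j}(r)\le re_i+f_i$.
- In row $j$, the ceiling that multiplies $z_{\alpha-1,\beta}$ counts the indices $k\equiv j\pmod 2$ with $a_k<\min\{D_t,D_\beta\}$. These include every $k$ of that parity with $k\le j$ and $k<m(\beta)$. The total coefficient of $z_{\alpha-1,\beta}$ is thus at least $\sum_{k<m(\beta)}w_k=W_{m(\beta)}$.

With (10), we obtain

$$K^{\alpha r}\ge\sum_{\beta\in T^{\alpha r}}\big(H(D_{\alpha-1})-H(D_\beta)\big)z_{\alpha-1,\beta}.$$

Sum over $(\alpha,r)\in M$. Each flow variable occurs exactly once, so by (3) the right-hand sides add up to $H(0)-H(D)=H(0)\ge\mathrm{OPT}$. $\square$

## 1 Extensions

We end with two remarks, one on the original argument and one on the projection of (LP′).

The proof in [4] asserts that an optimal solution of (LP′) yields a solution of the cubic program with the same $z$ and no greater cost. In the cubic program, each interval $[\alpha,\beta]$ has its own variables $y,\epsilon$ and its own inequalities (1) and (2) for $\alpha\le t\le\beta$, with only the term for $\beta$ on the right.

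Take $C=2$, $d=(1,2,2)$, $e=(0,1,1)$ and $f=(2,0,0)$. Every unit costs at least $1$, and $x=(2,1,2)$ shows that $\mathrm{OPT}=5$. The following values, with all other variables zero, are feasible for (LP′):

$$z_{01}=z_{13}=z_{03}=\tfrac12,\qquad y_1^{1,1}=\epsilon_2^{1,1}=1,\qquad y_2^{2,0}=y_3^{2,0}=\tfrac12 .$$

They cost $5$, so they are optimal by Theorem 1. With this $z$ in the cubic program, the intervals $[1,1]$ and $[2,3]$ cost at least $1$ and $2$. The interval $[1,3]$ costs at least $\sum_i y_i+\sum_i(y_i+\epsilon_i)\ge1+\tfrac32$. The total is at least $\tfrac{11}2>5$, so the assertion is false. Concretely, equation (11) of [4] forces $\lambda(1,1,3)=-1$ here, although this number is claimed to be nonnegative. The proof above therefore also closes a gap.

Finally, let $X$ be the feasible set of (LCB). Add the equation $\sum_i x_i=D$ to (LP′), with $x$ given by (4), and let $Q$ be the image of the resulting feasible set under (4). The optimal solution built in the proof satisfies this equation. Adding a constant to every $e_t$ now shifts the objective by the same amount on $Q$ and on $X$. By Theorem 1, the minima over $Q$ and $X$ therefore agree for all $e\in\mathbb R^n$ and all $f\ge0$. Both polyhedra below are closed under increasing $y$, so separation gives

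$$\operatorname{conv}X=Q+\big(\{0\}\times\mathbb R_+^n\big).$$

In particular, with this equation added and $f\ge0$, (4) maps *every* optimal solution of (LP′) to a convex combination of optimal solutions of (LCB).
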